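\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\sat}{\mathrm{sat}}

\title{Adversarial Training Is a LASSO for Deep Networks\\ with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear model, training against $\ell_\infty$ perturbations acts like a LASSO penalty. We prove that two main effects of this penalty, sparse approximability and logarithmic dependence on the input dimension $p$, persist in deep ReLU networks with no constraint on the weights. If the first layer has $m$ units, a network that is robust at radius $\lambda$ can be imitated by one that reads $\tilde O(m/\lambda^2)$ input coordinates. For width $m$ and depth $L\gtrsim\log m$, robustness on the training sample alone reduces the effective dimension to
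\[
m(m+\log p)/\lambda^2+m^3L^2,
\]
up to one logarithmic factor, for every distribution on the cube. Every term is necessary. We deduce an oracle inequality for deep Generalized Linear Models. In high-dimensional Gaussian regression, the worst-case risk of optimally tuned adversarial training has order $[m(m+\log p)/n]^{1/3}$. A label-independent random perturbation attains the minimax rate $[m(m+\log p)/n]^{1/2}$. Both rates are exact up to a factor $\log n$.
\end{abstract}

\section{Introduction}

Given observations $(x_i,y_i)_{i=1}^n$ with $x_i\in[-1,1]^p$ and a loss $\ell$, adversarial training \citep{goodfellow,madry} minimizes
\begin{equation}\label{eq:obj}
\mathcal L_n(f)=\frac1n\sum_{i=1}^n\max_{\|\delta\|_\infty\le\lambda}\ell\big(f(x_i+\delta),y_i\big).
\end{equation}
For $f(x)=x^T\beta$, the Fast Gradient Sign Method (FGSM) finds the maximizing perturbation, which shifts the prediction by $\lambda\|\beta\|_1$. Zuo \citep{zuo} used this identity to show that, in a Generalized Linear Model (GLM) of fixed dimension, the estimator has a limit law of LASSO type. The motivation of that work was to understand deep networks. Later work developed the linear theory \citep{ribeiro,xie}, including rates that depend on the dimension only through $\log p$.

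A deep network has no such identity. Its weights and its Lipschitz constant can be arbitrarily large while it is constant on every ball in eqn.~(\ref{eq:obj}). The generalization bounds known to us therefore need something besides robustness: weight norms \citep{yin,weima}, sparsity of the weights \citep{balda}, assumptions on the geometry of the data \citep{sokolic,berg}, or a sample larger than the VC dimension, which exceeds $p$ \citep{ashtiani,hanneke}. They leave open whether the perturbation \emph{itself} regularizes a deep network as the LASSO regularizes a linear model.

We show that it does, and we determine by how much. If the first weight matrix has rank at most $m$, the quantity that replaces the $\log p$ of the linear theory is
\[
K=m(m+\log p).
\]
The idea is to sparsify the first layer in such a way that the sparsification error is itself an admissible perturbation of the input. The later layers may amplify this error by any factor, because eqn.~(\ref{eq:obj}) has already paid for it.

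Section~\ref{sec:theory} contains the general results. Theorem~\ref{th:sparse} is the sparsification. Theorem~\ref{th:gen}, the main result, is a generalization bound with no norm or distributional assumption. Theorem~\ref{th:oracle} is an oracle inequality for deep GLMs, and Theorem~\ref{th:lower} shows that the effective dimension in these bounds is sharp. Section~\ref{sec:ex} derives matching upper and lower rates for Gaussian and logistic regression. Section~\ref{sec:disc} discusses the scope of the results.

\section{Adversarial Estimation in Deep Networks}\label{sec:theory}

\subsection{Model Set-up}

Let $n,p\ge2$, $0<\lambda\le1$ and $\Omega_p=[-1,1]^p$. The observations are i.i.d.\ with $x_i\in\Omega_p$. Perturbed inputs may leave the cube. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the law of $x$, and $P_n$ for the sample average. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

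Fix a fully connected ReLU architecture with $m$ inputs, $N\geq1$ hidden units, an affine output and $D$ real parameters. Let $\mathcal G$ be the set of functions it computes, and put
\[
\F=\{x\mapsto g(Wx):\ g\in\mathcal G,\ W\in\R^{m\times p}\}.
\]
Thus $\F$ consists of the networks with $p$ inputs and the given hidden layers whose first weight matrix has rank at most $m$. Note that $D$ does not depend on $p$, and that $g(A\,\cdot)\in\mathcal G$ for all $g\in\mathcal G$ and $A\in\R^{m\times m}$. When there are $L$ hidden layers of $m$ units each, the rank condition is vacuous and we write $\F(m,L)$.

Define the \emph{effective dimension}
\[
d=\frac{K\log(2mn)}{\lambda^2}+(D+m^2\log 2m)(N+m\log 2m+\log n).
\]
For $\F(m,L)$ with $L\ge\log 2m$, we have $N=mL$ and $D\le4m^2L$, so
\begin{equation}\label{eq:d}
d\le C\Big(\frac K{\lambda^2}+m^3L^2\Big)\log(2mn).
\end{equation}

Let $f_r^-(x)$ and $f_r^+(x)$ be the minimum and maximum of $f$ on $x+r\Omega_p$, and let $\omega_rf(x)=\max_{\|\delta\|_\infty\le r}|f(x+\delta)-f(x)|$. For labels $y\in\{\pm1\}$, the robust error is
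\[
\err_r(f)=P\{yf(x+\delta)\le0\text{ for some }\|\delta\|_\infty\le r\},
\]
and $\herr_r(f)$ is its sample version. The ordinary error is $\err_0$.

\subsection{Finite Sample Theory}

The first theorem combines Maurey's empirical method with Lewis's change of density \citep{lewis}. Sampling in Lewis position is a classical tool for approximating zonotopes \citep{blm,talagrand}. Here we use it to express the sampling error as an input perturbation.

\begin{theorem}\label{th:sparse}
(Sparsity)

Let $\rho,\eta\in(0,1]$ and $k=\lceil32m\rho^{-2}\log(4m/\eta)\rceil$. There is a set $\mathcal Q\subset\R^{m\times p}$ of at most $(m+1)(16^mp)^k$ matrices, each with at most $k$ nonzero columns, with the following property. For every $W\in\R^{m\times p}$ there are a factorization $W=AU$, with $A\in\R^{m\times m}$, and a random $Q\in\mathcal Q$ such that
\begin{equation}\label{eq:sparse}
P_Q\{Qx\in U(x+\rho\Omega_p)\}\ge1-\eta\qquad\text{for every }x\in\Omega_p.
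\end{equation}
In particular, for $f=g(W\cdot)$, the network $f_Q=g(AQ\,\cdot)$ reads at most $k$ coordinates. For every distribution, some value of $Q$ satisfies $\err_0(f_Q)\le\err_\rho(f)+\eta$.
\end{theorem}

\begin{proof}
If $W=0$, take $A$, $U$ and $Q$ to be zero. Otherwise let $r$ be the rank of $W$, and identify $\R^r$ with the first $r$ coordinates of $\R^m$.

\emph{Lewis position.} Write $W=A_0V$, where the columns $v_j$ of $V$ span $\R^r$. Let $T$ maximize $\det T$ on the compact set $\{\sum_j|Tv_j|\le r\}$. Write $Tv_j=c_j\theta_j$ with $c_j\ge0$ and $|\theta_j|=1$. Then $\sum_jc_j=r$, and $T$ maximizes $\log\det T-r\log\sum_j|Tv_j|$. Differentiating along $(I+sM)T$ gives $\operatorname{tr}M=\sum_jc_j\theta_j^TM\theta_j$ for every $M$. Hence
\begin{equation}\label{eq:iso}
\sum_jc_j\theta_j\theta_j^T=I_r.
\end{equation}
Put $U=TV$ and $A=A_0T^{-1}$, padded with zeros, and let $Z=U\Omega_p$.

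\emph{A criterion for membership in $Z$.} For $v\in\R^r$ and $\tau>0$, we claim
\begin{equation}\label{eq:member}
v\in(\tau+R(v))Z,\qquad\text{where }R(v)^2=\sum_jc_j\big(|\theta_j^Tv|-\tau\big)_+^2.
\end{equation}
Write $\theta_j^Tv=\delta_j+a_j$ with $|\delta_j|\le\tau$ and $|a_j|=(|\theta_j^Tv|-\tau)_+$. By eqn.~(\ref{eq:iso}), $v=U\delta+w$ with $w=\sum_jc_ja_j\theta_j$. By Cauchy--Schwarz and eqn.~(\ref{eq:iso}),
\[
|w|^2=\sum_jc_ja_j\theta_j^Tw\le R(v)|w|.
\]
Also $w=U(\theta_j^Tw)_{j\le p}\in|w|Z$. This proves eqn.~(\ref{eq:member}).

\emph{Sampling.} Draw $J$ with $P(J=j)=c_j/r$. Round the coordinates of $\theta_J$ independently and without bias to adjacent multiples of $r^{-1/2}$, and call the result $\xi$. Then $|\xi|\le2$. The integer vector $\sqrt r\,\xi$ has $\ell_1$ norm at most $2r$, so it lies in a fixed set of at most $2^r\binom{3r}{r}\le16^r$ vectors. With $k$ independent copies of $(J,\xi)$, set
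\[
Q=\frac rk\sum_{t=1}^k\xi_te_{J_t}^T.
\]
The union over $r$ of all matrices of this form is the set $\mathcal Q$. We have $EQ=U$.

Fix $x\in\Omega_p$ and a unit vector $\theta\in\R^r$, and let $v=(Q-U)x$. The variable $rx_J\theta^T\xi$ is bounded by $2r$ in absolute value. Its second moment is at most $r^2(\frac1r+\frac1{4r})\le2r$. Let $\tau=\rho/2$ and $a=k\tau^2/(8r)\ge\log(4m/\eta)>1$. For $t\ge\tau$, Bernstein's inequality gives
\[
P(|\theta^Tv|>t)\le2\exp\Big(-\frac{kt^2}{4r(1+t)}\Big)\le2e^{-at/\tau}.
\]
Integrating, $E(|\theta^Tv|-\tau)_+^2\le4\tau^2e^{-a}$. Thus $ER(v)^2\le4r\tau^2e^{-a}\le\eta\tau^2$, and $R(v)\le\tau$ with probability at least $1-\eta$. Eqn.~(\ref{eq:member}) now gives eqn.~(\ref{eq:sparse}).

On the event in eqn.~(\ref{eq:sparse}), $f_Q(x)=f(x+\delta)$ for some $\|\delta\|_\infty\le\rho$. The last assertion follows by Fubini's theorem.
\end{proof}

Theorem~\ref{th:sparse} controls a compressed network. To control the original one, we trap it between two functions from a small class. We use two published results.
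\begin{itemize}
\item (Talagrand \citep{talagrand}.) There is $q\le Cm\log2m$ such that for every $p$ and $U\in\R^{m\times p}$, some $\Gamma_0\in\R^{m\times q}$ satisfies $U\Omega_p\subset\Gamma_0\Omega_q\subset\frac75U\Omega_p$.
\item (Warren; see \citep{gj}.) A family of $S$ real polynomials of degree at most $\Delta$ in $D'$ variables takes at most $(8e\Delta S)^{D'}$ sign vectors in $\{-1,0,1\}^S$.
\end{itemize}
Take $\mathcal Q$ from Theorem~\ref{th:sparse} with $\rho=\lambda/8$ and $\eta=1/(4n)$. Let $\mathcal H^+$ and $\mathcal H^-$ consist, respectively, of the functions
\[
h^+(x)=\max_{z\in\Omega_q}g(Qx+\Gamma z),\qquad h^-(x)=\min_{z\in\Omega_q}g(Qx+\Gamma z),
\]
with $g\in\mathcal G$, $Q\in\mathcal Q$ and $\Gamma\in\R^{m\times q}$.

\begin{lemma}\label{lem:br}
(Brackets)
\begin{enumerate}
\item Let $f\in\F$, let $x_1,\dots,x_n\in\Omega_p$, and let $P$ be a distribution on $\Omega_p$. There are $h^\pm\in\mathcal H^\pm$ such that
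\begin{equation}\label{eq:br}
f_\lambda^-\le h^-\le f_{\lambda/2}^-\le f_{\lambda/2}^+\le h^+\le f_\lambda^+
\end{equation}
holds at every $x_i$ and on a set of $P$-measure at least $1-1/n$.
\item For any $n'\le3n^2$ pairs $(x_i,t_i)$, the number of vectors $(1\{h(x_i)\ge t_i\})_{i\le n'}$ with $h\in\mathcal H^+$ is at most $e^{Cd}$. The same holds for $(1\{h(x_i)\le t_i\})_{i\le n'}$ with $h\in\mathcal H^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
Absorb $A$ into $g$, so that $f=g(U\cdot)$, and let $Z=U\Omega_p$. Choose $\Gamma$ with $\frac58\lambda Z\subset\Gamma\Omega_q\subset\frac78\lambda Z$. Call $x$ good if $Qx-Ux\in\frac18\lambda Z$. Since $Z$ is convex and symmetric, a good $x$ satisfies
\[
Ux+\tfrac12\lambda Z\ \subset\ Qx+\Gamma\Omega_q\ \subset\ Ux+\lambda Z,
\]
which implies eqn.~(\ref{eq:br}). Over the random $Q$, the probability that some $x_i$ is bad is at most $1/4$. By Markov's inequality, the probability that the bad set has $P$-measure above $1/n$ is at most $1/4$. Some $Q$ avoids both events. This proves the first part.

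For the second part we use the counting method of \citep{gj}. Fix $Q$. For a fixed activation pattern in $\{0,1\}^N$, all preactivations and the output of $g(Qx_i+\Gamma z)$ are affine in $z$. Their coefficients are polynomials of degree at most $N+2$ in the $D+mq$ parameters of $(g,\Gamma)$. We have $h^+(x_i)\ge t_i$ exactly when, for some pattern, the following $M=2q+N+1$ weak linear inequalities are feasible: $z\in\Omega_q$, each preactivation has the prescribed sign, and the output is at least $t_i$.

The feasible set is bounded, so it is nonempty exactly when it has a vertex. A vertex solves $q$ independent constraints with equality. The slack of any other constraint at that solution is a ratio of a minor of order $q+1$ and a minor of order $q$ of the augmented matrix. Hence feasibility is determined by the signs of the minors of that $M\times(q+1)$ matrix.

Over all points and patterns there are at most $n'2^N2^{M+q+1}$ minors, each of degree at most $(q+1)(N+2)$. By Warren's bound, the logarithm of the number of vectors is at most $C(D+mq)(N+q+\log n)$. Adding $\log|\mathcal Q|\le CK\lambda^{-2}\log(2mn)$ proves the claim for $\mathcal H^+$. Finally, $\mathcal H^-=-\mathcal H^+$.
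\end{proof}

\begin{theorem}\label{th:gen}
(Robustness Implies Generalization)

For every distribution on $\Omega_p\times\{\pm1\}$ and every $t>0$, with probability at least $1-e^{-t}$, all $f\in\F$ satisfy
\[
\err_0(f)\le\err_{\lambda/2}(f)\le\herr_\lambda(f)+C\sqrt{\herr_\lambda(f)\,\frac{d+t}n}+C\,\frac{d+t}n.
\]
\end{theorem}

\begin{proof}
Consider the sets
\[
S=\{y=1,\ h^-(x)\le0\}\cup\{y=-1,\ h^+(x)\ge0\},\qquad h^\pm\in\mathcal H^\pm.
\]
By Lemma~\ref{lem:br}, they cut out at most $\Pi=e^{Cd}$ subsets of any $2n$ points. The relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl} implies that, with probability at least $1-e^{-t}$, all of them satisfy
\[
P(S)\le P_n(S)+2\sqrt{P_n(S)\gamma}+4\gamma,\qquad\gamma=\frac{\log(4\Pi)+t}n.
\]
For the bracket of $f$ given by Lemma~\ref{lem:br}, we have $P_n(S)\le\herr_\lambda(f)$ and $\err_{\lambda/2}(f)\le P(S)+1/n$.
\end{proof}

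We turn to the deep GLM. Let $\ell(\theta,y)=b(\theta)-y\theta$, and suppose that $y=b'(f_0(x))+\epsilon$ with $E(\epsilon|x)=0$. The function $f_0$ need not be a network. Let $\F_B$ be the class $\F$ with outputs clipped to $[-B,B]$. We consider two estimators. In both, a minimizer means any measurable choice whose objective is within $1/n$ of the infimum.
\begin{itemize}
\item The \emph{adversarial estimator} $\hat f$ minimizes eqn.~(\ref{eq:obj}) over $\F_B$.
\item For each $f\in\F_B$, fix a representation and the associated clipped random network $f_Q$, with $\rho=\lambda/8$ and $\eta=1/(4n)$. Minimize $E_QP_n\ell(f_Q(x),y)$ over $f$. The \emph{randomized estimator} is $\tilde f=E_Qf_Q$ for the minimizing $f$.
\end{itemize}
The second estimator is a form of input dropout. It replaces the worst perturbation by a random one that does not look at the label.

\begin{theorem}\label{th:oracle}
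(Oracle Inequality)

Assume that $|f_0|\le B$, that $0<\kappa_1\le b''\le\kappa_2$ on $[-B,B]$, and that $E(e^{|\epsilon|/\sigma}|x)\le2$. Then, with $C$ depending only on $B,\kappa_1,\kappa_2,\sigma$,
\begin{align*}
E\max_{\|\delta\|_\infty\le\lambda/2}\big(\hat f(x+\delta)-f_0(x)\big)^2
&\le C\inf_{f\in\F_B}\Big\{\|f-f_0\|^2+\|\omega_\lambda f\|^2+E\big[|\epsilon|\,\omega_\lambda f(x)\big]\Big\}+\frac{Cd}n,\\
E\|\tilde f-f_0\|^2&\le C\inf_{f\in\F_B}\Big\{\|f-f_0\|^2+\|\omega_\lambda f\|^2\Big\}+\frac{Cd}n.
\end{align*}
In the first line, $x$ is independent of the sample.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the class $\mathcal H^+\cup\mathcal H^-$ clipped to $[-B,B]$. Apply the second part of Lemma~\ref{lem:br} with the thresholds $jB/n$, $|j|\le n$, at each sample point. It shows that, on the sample, $\mathcal H$ has a $(B/n)$-net in the supremum norm of size $e^{Cd}$.

Write $v=h-f_0$, so that $|v|\le2B$. Let $\zeta_i$ be independent random signs. For a small enough constant $s>0$, conditionally on $x$,
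\[
E\exp\big\{s(\epsilon v-\tfrac{\kappa_1}4v^2)\big\}\le1,\qquad E\exp\big\{s(3\zeta-1)v^2\big\}\le1.
\]
Use the exponential maximal inequality on the net. The discretization costs $C/n$ in expectation, so
\[
E\sup_{h\in\mathcal H}P_n\big(\epsilon v-\tfrac{\kappa_1}4v^2\big)\le\frac{Cd}n,\qquad
E\sup_{h\in\mathcal H}P_n(3\zeta-1)v^2\le\frac{Cd}n.
\]
For an independent second sample, $P_n'-2P_n=\frac32(P_n'-P_n)-\frac12(P_n'+P_n)$. Symmetrization therefore bounds $E\sup_h(\|v\|^2-2P_nv^2)$ by the second expectation above.

Write $\ell_h=\ell(h(x),y)$. Taylor's formula gives, for any $|h|\le B$,
\begin{equation}\label{eq:taylor}
\tfrac{\kappa_1}2v^2-\epsilon v\le\ell_h-\ell_{f_0}\le\tfrac{\kappa_2}2v^2-\epsilon v.
\end{equation}
Combining these bounds, there is a random variable $\Xi$ with $E\Xi\le Cd/n$ such that
\begin{equation}\label{eq:basic}
\tfrac{\kappa_1}8\|h-f_0\|^2\le P_n(\ell_h-\ell_{f_0})+\Xi\qquad\text{for all }h\in\mathcal H.
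\end{equation}

Let $h^\pm$ be the clipped bracket of $\hat f$. By eqn.~(\ref{eq:br}) and continuity, $h^\pm(x_i)$ are values of $\hat f$ on $x_i+\lambda\Omega_p$. Hence, for any fixed $f\in\F_B$,
\[
P_n\ell_{h^\pm}\le\mathcal L_n(\hat f)\le\mathcal L_n(f)+1/n.
\]
Eqn.~(\ref{eq:br}) also gives
\[
E_x\max_{\|\delta\|_\infty\le\lambda/2}\big(\hat f(x+\delta)-f_0(x)\big)^2\le\|h^--f_0\|^2+\|h^+-f_0\|^2+4B^2/n.
\]
Now apply eqn.~(\ref{eq:basic}) and take expectations. The first claim follows, because eqn.~(\ref{eq:taylor}) implies
\[
E\big[\mathcal L_n(f)-P_n\ell_{f_0}\big]\le\kappa_2\|f-f_0\|^2+\kappa_2\|\omega_\lambda f\|^2+E\big[|\epsilon|\,\omega_\lambda f(x)\big].
\]

For the second claim, every $f_Q$ belongs to $\mathcal H$, with $\Gamma=0$. Average eqn.~(\ref{eq:basic}) over the $Q$ of the minimizer, and use Jensen's inequality and the minimizing property. For any fixed $f$, this gives
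\[
\tfrac{\kappa_1}8E\|\tilde f-f_0\|^2\le\tfrac{\kappa_2}2E_Q\|f_Q-f_0\|^2+Cd/n.
\]
Finally, $E_Q\|f_Q-f\|^2\le\|\omega_\lambda f\|^2+B^2/n$ by eqn.~(\ref{eq:sparse}).
\end{proof}

Say that a set $X\subset\Omega_p$ is \emph{$\lambda$-shattered} if, for every labelling $y\in\{\pm1\}^X$, some network with values in $[-1,1]$ equals $y_x$ on all of $x+\lambda\Omega_p$, for every $x\in X$.

\begin{theorem}\label{th:lower}
(Sharpness)

Let $m\ge C$, $L\ge C\log m$, $\lambda\le c/\sqrt{\log m}$ and $p\ge(m/\lambda)^5$.
\begin{enumerate}
\item $\F(m,L)$ $\lambda$-shatters a set of at least $cK/\lambda^2$ points.
\item Suppose also that $L\le m$. For every $n$ there is a distribution such that, with probability at least $1/2$, some $f\in\F(m,L)$ has
\[
\herr_\lambda(f)=0\quad\text{and}\quad\err_0(f)\ge c\min\Big\{1,\frac{K/\lambda^2+m^3L^2}n\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
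We give one construction for each of the terms $m\log p/\lambda^2$, $m^2/\lambda^2$ and $m^3L^2$. Each uses width $O(m')$, where $m'=\lfloor m/C_1\rfloor$ and $C_1$ is a large absolute constant.

Let $\sat(t)=t_+-(t-1)_+$. Any number can be carried to the next layer as $t_+-(-t)_+$. Since $\lambda\le1/4$, an input coordinate in $\{0,1\}$ is recovered exactly from its perturbed value $t$ as $\sat(2t-\frac12)$. Thus a point can carry an index $\nu\le m'$ as a one-hot vector $e$ in $m'$ extra coordinates. If the network has computed $z\in[0,1]^{m'}$, it can then output $2z_\nu-1$ as
\begin{equation}\label{eq:select}
2\,\sat\Big(\sum_j(z_j+e_j-1)_+\Big)-1.
\end{equation}

\emph{The term $m\log p/\lambda^2$.} We combine $m'$ copies of a linear construction; for the linear case compare \citep{ms}. There is an absolute integer $C_0$ such that for each $s$ some $H\in\{\pm1\}^{s\times C_0s}$ satisfies $\|H^Tv\|_1\ge s|v|$ for all $v$ \citep{schechtman}. By duality, every vector in $\{\pm1\}^s$ equals $Hz$ for some $z$ with $\|z\|_\infty\le s^{-1/2}$.

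Take $s=\lfloor(2C_0\lambda)^{-2}\rfloor$ and $R=\lfloor\frac12\log_2p\rfloor$. Index coordinates by pairs $(j,v)$ with $j\le C_0s$ and $v\in\{\pm1\}^R$. For $i\le s$ and $a\le R$, let $x_{ia}$ have coordinates $H_{ij}v_a$.

Given labels $y_{ia}$, choose $|z_{ja}|\le s^{-1/2}$ with $\sum_jH_{ij}z_{ja}=y_{ia}$. For each $j$, write $(z_{ja})_a=\sum_vw_{jv}v$ with $w_{jv}\ge0$ and $\sum_vw_{jv}=s^{-1/2}$. Then $w^Tx_{ia}=y_{ia}$ and $\lambda\|w\|_1=\lambda C_0\sqrt s\le\frac12$. So $\sat(w^Tx+\frac12)=(1+y_{ia})/2$ on the whole ball around $x_{ia}$.

Make $m'$ copies of these points, distinguished by a one-hot index. Use one vector $w$ for each copy and apply eqn.~(\ref{eq:select}). This shatters $m'sR\ge cm\log p/\lambda^2$ points, using $C_0s2^R+m'\le p$ coordinates.

\emph{The term $m^2/\lambda^2$.} Here the first layer emits a codeword. The adversary may corrupt some of its symbols, and the later layers correct them.

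We use the expander codes of Sipser and Spielman \citep{ss}. There are absolute constants $\Delta,\Delta',\alpha$ such that, for all large $m'$, the standard random construction gives a bipartite graph with the following properties. It has $m'$ variables of degree $\Delta$, and at most $m'/2$ checks of degree at most $\Delta'$. Every set $T$ of at most $2\alpha m'$ variables has at least $\frac{15}{16}\Delta|T|$ neighbours. The binary words with even parity at every check form a linear code of dimension at least $m'/2$.

A network is continuous, so the decoder must also tolerate fractional symbols. Given $z\in[0,1]^{m'}$, each check sends to each of its variables the value $\phi(\text{sum of its other variables})$. Here $\phi:[0,\Delta']\to[0,1]$ is the piecewise linear interpolation of parity. Each variable is then replaced by
\[
\sat\big(\text{sum of its messages}-\tfrac{\Delta-1}2\big).
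\]
One round takes width $O(m')$ and constant depth.

Let $S$ and $S'$ be the sets where $z$ differs from a given codeword before and after a round. We claim that $|S|\le\alpha m'$ implies $|S'|\le|S|/2$. A variable that receives a strict majority of exactly correct messages becomes exactly correct. So every $v\in S'$ has at least $\Delta/2$ checks that meet $S\setminus\{v\}$. In particular, the claim holds for empty $S$.

If the claim fails, choose $S''\subset S'$ with $|S|/2<|S''|\le|S|$, and put $T=S\cup S''$. More than $\Delta|S|/4$ edges from $T$ end in checks that meet $T$ at least twice. By expansion, the number of such edges is at most $\Delta|T|/8\le\Delta|S|/4$, a contradiction. Thus $O(\log m)$ rounds recover the codeword exactly.

Next we pass to a subcode with nearly uncorrelated coordinates. As long as some four coordinates agree on every codeword without being identically zero, restrict to the subcode on which they vanish. Each step costs one dimension and creates at least four zero coordinates. The final dimension is therefore at least $m'/4$.

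For a codeword $z$, let $Y(z)$ have entries $2z_a-1$, except for entries $0$ at the identically zero coordinates. Distinct nonzero linear forms over $\mathbb F_2$ are pairwise independent. So a uniform codeword satisfies $EY(z)Y(z)^T\preceq3I$.

Let $s$ be the largest power of two with $100\lambda^2s\le\alpha m'$. The assumption on $\lambda$ gives $s\ge m'\log2m'$. Let $Y$ be the matrix with columns $Y(z_1),\dots,Y(z_s)$ for independent uniform codewords. The columns have squared norm at most $m'$, so the matrix Chernoff inequality \citep{tropp} gives
\[
P(\|Y\|_{\rm op}^2>25s)\le m'(3e/25)^{25s/m'}\le\tfrac12.
\]

Suppose $\|Y\|_{\rm op}\le5\sqrt s$. Let $H$ now be a Hadamard matrix of order $s$ with columns $h_i$, and let $W=YH^T/s$. Then $Wh_i=Y(z_i)$, and $|W\delta|\le5\lambda\sqrt s$ whenever $\|\delta\|_\infty\le\lambda$. At most $100\lambda^2s\le\alpha m'$ entries of $W\delta$ exceed $1/2$ in absolute value. Apply $\sat(\cdot+\frac12)$ to the entries of $W(h_i+\delta)$, and set the identically zero coordinates to $0$. The result differs from $z_i$ in at most $\alpha m'$ places, and the decoder returns $z_i$.

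Let $I$ be a set of coordinates on which the code projects bijectively, so $|I|\ge m'/4$. Consider the points $h_i$ with a one-hot index $a\in I$ appended. Their labellings correspond bijectively to tuples $(z_1,\dots,z_s)$. By eqn.~(\ref{eq:select}), at least half of all labellings are realized robustly. By the Sauer--Shelah lemma, a subset of size at least $(s|I|-1)/2\ge cm^2/\lambda^2$ is $\lambda$-shattered. This uses $s+m'\le p$ coordinates. The larger of the first two constructions proves the first part.

\emph{The term $m^3L^2$.} We construct a set $X$ with a weaker property:
\begin{quote}
$(*)$ For every $X_0\subset X$, some network equals $-1$ at the points of $X_0$, and equals $1$ on the $\lambda$-balls around the other points of $X$.
\end{quote}
We use bit extraction \citep{bmm} to verify bits that are supplied by the first layer. Let $L'=\lfloor L/C_1\rfloor\le m'$. The points are indexed by $(i,j,l,\nu,\tau)$ with $i,j,\nu\le m'$ and $l,\tau\le L'$. Each point consists of five one-hot indices, together with a private coordinate which is $1$ for this point and $0$ for all others. This uses at most $p$ coordinates. Let $\chi_{ijl\nu\tau}$ be the indicator of $X_0$, and put
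\[
\vartheta_{ijl}=\sum_{\nu',\tau'}\chi_{ijl\nu'\tau'}\,2^{-(\nu'-1)L'-\tau'}\in[0,1).
\]
From the one-hot vectors $e,e',e''$ of $i,j,l$, the network computes
\[
\vartheta_{ijl}=\sum_{l'}\sum_{i'}\Big(\sum_{j'}\vartheta_{i'j'l'}e'_{j'}+e_{i'}+e''_{l'}-2\Big)_+
\]
with one layer for each $l'$. No admissible perturbation affects this value.

Using the private coordinates, the first layer also computes $m'$ linear functions $u_{\nu'}$. At the unperturbed point they equal $\sum_{\tau'}\chi_{ijl\nu'\tau'}2^{-\tau'}$. For $\tau'=1,\dots,L'$, and in parallel over $\nu'$, the network sets
\[
\beta_{\nu'\tau'}=\sat\big(2^{L'}(u_{\nu'}-\tfrac12)+1\big),\qquad u_{\nu'}\leftarrow2u_{\nu'}-\beta_{\nu'\tau'}.
\]
The $\beta$'s always lie in $[0,1]$. Without perturbation they equal the bits $\chi_{ijl\nu'\tau'}$. Along the way the network accumulates the sums in
\[
G=\Big|\sum_{\nu',\tau'}\beta_{\nu'\tau'}2^{-(\nu'-1)L'-\tau'}-\vartheta_{ijl}\Big|+\sum_{\nu',\tau'}\min(\beta_{\nu'\tau'},1-\beta_{\nu'\tau'})+(1-\beta_{\nu\tau}),
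\]
where $\beta_{\nu\tau}$ is selected by the last two one-hot vectors. It outputs $2\,\sat(2^{m'L'}G)-1$. The width is $O(m')$ and the depth is $O(L')$.

At a point of $X_0$ we have $G=0$. Consider any admissible perturbation of a point outside $X_0$, and round the $\beta$'s to nearest bits. If the rounded bits equal the $\chi_{ijl\nu'\tau'}$, then $1-\beta_{\nu\tau}\ge\frac12$. If they do not, the triangle inequality shows that the first two terms of $G$ sum to at least $2^{-m'L'}$. In both cases the output is $1$. This proves $(*)$ with $|X|\ge cm^3L^2$.

Shattered sets also satisfy $(*)$. Hence some set of size $M\ge c(K/\lambda^2+m^3L^2)$, with $M\geq 2$, does. Give all its points the label $1$. Spread mass $\pi=\min\{1,(M-1)/(4n)\}$ uniformly over $M-1$ of them, and put the rest on the last. By Markov's inequality, with probability at least $1/2$, at least half of the $M-1$ points are unobserved. Take $X_0$ to be these points. The network in $(*)$ has $\herr_\lambda=0$ and $\err_0\ge\pi/2$.
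\end{proof}

The first part also shows that the order $m/\lambda^2$ of the sparsity in Theorem~\ref{th:sparse} is necessary. Take the uniform distribution on a shattered set of size $M\asymp K/\lambda^2$. By Warren's bound, the networks that read $k$ coordinates give at most $p^k\exp\{C(D+mk)(N+\log M)\}$ sign vectors on it. Approximating every labelling with error at most $1/4$ requires $e^{cM}$ vectors. Letting $p\to\infty$ gives $k\ge cm/\lambda^2$.

\subsection{Comparison with Penalized Estimation and Earlier Bounds}

For a linear classifier, $\herr_\lambda(f)$ is the $\ell_1$ margin error. The leading term of $d$ is then $\lambda^{-2}\log p\log n$, as in the margin bound of Schapire, Freund, Bartlett and Lee \citep{sfbl}, whose proof also samples coordinates. Theorem~\ref{th:gen} extends that bound to deep networks, with the margin measured by the distance to the decision boundary in input space. The bounds of \citep{yin,weima} depend on weight norms, which eqn.~(\ref{eq:obj}) does not control. The term $m^2/\lambda^2$ is a new feature of the nonlinear case. It arises because a network can be robust although its individual first-layer units are not.

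The closest compression result is that of Balda et al.\ \citep{balda}. They observe that adversarial training makes weights approximately sparse. They then bound the risk of a compressed network in terms of that sparsity and a norm-scaled margin. Here sparse approximability is deduced from robustness, and the bound applies to the trained network itself.

Input margins are also used in \citep{sokolic}, with a bound exponential in the intrinsic dimension of the data. The laws of robustness in \citep{bs,berg,shmalo} concern Euclidean perturbations and data with concentration of measure. Training and testing at different radii is the tolerant model of \citep{ashtiani}. The general bounds there, and the optimal VC rates of \citep{hanneke}, are at least linear in $p$ for $\F(m,L)$.

The term $E[|\epsilon|\,\omega_\lambda f]$ in Theorem~\ref{th:oracle} equals $\lambda E|\epsilon|\,\|\beta\|_1$ for an unclipped linear function. This is the noise-scaled penalty identified in \citep{zuo}. Peng \citep{peng} showed that such a term makes adversarial training of shallow networks suboptimal at large radii in fixed dimension, and that randomized smoothing avoids the loss. In fixed dimension one can also avoid it by taking a small radius. The next section shows that in high dimension no choice of radius avoids it.

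\section{Examples}\label{sec:ex}

\subsection{Gaussian Regression}

Let $y=f_0(x)+\epsilon$ with independent $N(0,1)$ errors. Take $b(\theta)=\theta^2/2$, $B=1$ and $\F=\F(m,L)$. Let $\mathcal P$ be the set of pairs $(P,f_0)$, where $P$ is a distribution on $\Omega_p$ and $f_0\in\F_1$ satisfies $\omega_rf_0(x)\le r$ for all $r>0$ and $P$-almost all $x$. This condition is the nonlinear counterpart of $\|\beta\|_1\le1$.

\begin{theorem}\label{th:gauss}
(Cube-Root Law and Minimax Rate)

Let $m\ge C$, $L\ge C\log m$, $n\ge Cm^2L^4K$ and $p\ge n^3$.
\begin{enumerate}
\item Let $\psi(\lambda)=\min\{1,\lambda+K/(n\lambda^2)\}$. For every $\lambda\in(0,1]$ and every adversarial estimator,
\[
c\,\psi(\lambda)\le\sup_{\mathcal P}E\|\hat f-f_0\|^2\le C\psi(\lambda)\log n.
\]
The minimum of $\psi$ has order $(K/n)^{1/3}$ and is attained at $\lambda\asymp(K/n)^{1/3}$.
\item Every estimator has worst-case risk at least $c\sqrt{K/n}$ over $\mathcal P$. The randomized estimator with $\lambda=(K/n)^{1/4}$ has worst-case risk at most $C\sqrt{K/n}\,\log n$.
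\end{enumerate}
\end{theorem}

\begin{proof}
Since $K\ge m^2$, the condition on $n$ gives $m^3L^2/n\le\sqrt{K/n}\le\psi(\lambda)$. Both upper bounds follow from Theorem~\ref{th:oracle} with $f=f_0$, eqn.~(\ref{eq:d}), and the trivial bound $4$ on the risk.

For $(K/n)^{1/2}\le\mu\le(K/n)^{1/4}$, we have $(m/\mu)^5\le n^{5/2}\le p$ and $\mu\le c/\sqrt{\log m}$. Theorem~\ref{th:lower} therefore gives a $\mu$-shattered set $\{z_1,\dots,z_M\}$ with
\[
cK/\mu^2\le M\le K/\mu^2\le n.
\]
For a design supported on points $z_j$, let $S_j$ be the sum of the errors observed at $z_j$, and put $T=\sum_j|S_j|$.

\emph{Minimax bound.} Take $\mu=(K/n)^{1/4}$ and the uniform design on the shattered set. Multiply the shattering networks by $t=c_1\mu$, with $c_1\le1/2$. At the design points, their oscillation $\omega_r$ is $0$ for $r\le\mu$ and at most $2t\le r$ otherwise. So they belong to $\mathcal P$. Changing one label changes the law of the sample by a Kullback--Leibler divergence of $2nt^2/M\le Cc_1^2$. For small $c_1$, Assouad's lemma \citep{tsybakov} gives risk at least $ct^2\ge c\sqrt{K/n}$.

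\emph{Small radii: $\lambda\le(K/n)^{1/3}$.} Take $\mu=\max\{\lambda,\sqrt{K/n}\}$, the uniform design on the shattered set, and $f_0=0$. Since $M\le n$, we have $ET\ge c_2\sqrt{nM}$ for an absolute $c_2\in(0,1]$.

Let $t=c_2\sqrt{M/n}$. Some network $f$ equals $t\operatorname{sign}(S_j)$ on the $\lambda$-ball around each $z_j$, with ties broken arbitrarily. It has $2n\mathcal L_n(f)=nt^2-2tT$, whose mean is at most $-c_2^2M$. On the other hand, $2n\mathcal L_n(\hat f)\ge-2\sum_jS_j\hat f(z_j)$. By the minimizing property and Cauchy--Schwarz,
\[
c_2^2M-2\le2E\sum_jS_j\hat f(z_j)\le2\sqrt{nM\,E\|\hat f\|^2}.
\]
As $M$ exceeds a large constant, $E\|\hat f\|^2\ge cM/n\ge c\,\psi(\lambda)$.

\emph{Large radii: $\lambda\ge(K/n)^{1/3}$.} Here $\psi(\lambda)\le2\lambda$. We use a discrete version of the flattening effect in \citep{peng}. Let $\mu=\min\{\lambda,2^{-8}\}$ and $J=\lfloor1/(8\sqrt\mu)\rfloor$. Then $\mu\ge n^{-1/3}$ and $2\le J\le n^{1/6}$. Take the uniform design on $z_j=(j\mu,0,\dots,0)$, $j\le J$. Let $f_0$ be the first coordinate, clipped to $[-1,1]$.

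With probability at least $1/2$,
\begin{equation}\label{eq:event}
T\le8\sqrt{nJ}\quad\text{and}\quad\min_{a\in\R}\sum_{i:x_i=z_j}|y_i-a|\ge\frac n{8J}\ \text{ for all }j.
\end{equation}
Indeed, the first bound fails with probability at most $1/8$, by Markov's inequality. For the second, pair the observations at $z_j$ and use $|y_i-a|+|y_{i'}-a|\ge|\epsilon_i-\epsilon_{i'}|$. The right side has mean greater than $1$. Chebyshev's inequality, applied to the counts and then to these sums, bounds the total failure probability by $CJ^2/n$.

Assume eqn.~(\ref{eq:event}). Let $[a_j-w_j,a_j+w_j]$ be the range of $\hat f$ on the $\lambda$-ball around $z_j$. Consecutive balls intersect, so the union of these ranges is an interval of length $\Lambda\le2\sum_jw_j$. Let $a$ be its point closest to $0$. Then $|a_j-a|\le\Lambda$ and $a(a_j-a)\ge0$. Comparing $\hat f$ with the constant network $a$ gives
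\begin{align*}
2&\ge\sum_j\sum_{i:x_i=z_j}\big[(|y_i-a_j|+w_j)^2-(y_i-a)^2\big]\\
&\ge\frac{n\Lambda}{8J}-2\sum_j(a_j-a)\sum_{i:x_i=z_j}(\epsilon_i+j\mu-a)\\
&\ge n\Lambda\Big(\frac1{8J}-16\sqrt{J/n}-2J\mu\Big)\ \ge\ \frac{n\Lambda}{16J}.
\end{align*}
The last step uses $J^2\mu\le1/64$, $J\le n^{1/6}$ and $n\geq C$. Thus $\hat f$ is within $32J/n$ of a constant on the design. The standard deviation of $f_0$ is at least $J\mu/4$. Hence $\|\hat f-f_0\|\ge J\mu/8$, and the risk is at least $cJ^2\mu^2\ge c\lambda$.
\end{proof}

For a linear model with $\|\beta\|_1\le1$, the minimax rate in high dimension is $\sqrt{\log p/n}$ \citep{rwy}. The second part of Theorem~\ref{th:gauss} is its analogue for deep networks. The first part shows where the analogy ends. The radius $\lambda\asymp\sqrt{\log p/n}$, which suits linear models \citep{ribeiro}, leaves the worst-case risk of a deep network bounded away from zero.

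\subsection{Logistic Regression}

Theorem~\ref{th:oracle} applies directly to logistic regression with bounded log-odds, since $b(\theta)=\log(1+e^\theta)$ and $|\epsilon|\le1$. For separable classes, clipping is unnecessary and adversarial training itself attains the minimax rate up to a logarithm. Use labels $\pm1$ and $\ell(\theta,y)=\log(1+e^{-y\theta})$. Let $\mathcal P_\lambda$ be the set of distributions for which some $f\in\F(m,L)$ has $\err_\lambda(f)=0$.

\begin{theorem}\label{th:logit}
(Separable Classes)

Let $m\ge C$, $L\ge C\log m$, $\lambda\le1/(L\sqrt m)$ and $p\ge(m/\lambda)^5$. Under any distribution in $\mathcal P_\lambda$, the infimum of eqn.~(\ref{eq:obj}) over $\F(m,L)$ is almost surely $0$. Every estimator $\hat f\in\F(m,L)$ with $\mathcal L_n(\hat f)<(\log2)/n$ satisfies
\[
E\,\err_{\lambda/2}(\hat f)\le\frac{CK\log(2mn)}{n\lambda^2}.
\]
Conversely, every estimator, network or not, has expected ordinary error at least $c\min\{1,K/(n\lambda^2)\}$ for some distribution in $\mathcal P_\lambda$.
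\end{theorem}

\begin{proof}
A separating network has a positive margin on the finitely many compact training balls. Scaling up its output sends eqn.~(\ref{eq:obj}) to $0$. One robust training error contributes at least $(\log2)/n$, so $\herr_\lambda(\hat f)=0$. The condition on $\lambda$ gives $m^3L^2\le K/\lambda^2$. Integrating the tail bound of Theorem~\ref{th:gen} and using eqn.~(\ref{eq:d}) proves the upper bound.

For the lower bound, take a $\lambda$-shattered set of size $M\ge cK/\lambda^2$, with the design from the end of the proof of Theorem~\ref{th:lower}. Choose its labelling uniformly at random. Every resulting distribution lies in $\mathcal P_\lambda$. Each unobserved point is misclassified with probability at least $1/2$. The expected error is therefore at least $\pi/8$, where $\pi=\min\{1,(M-1)/(4n)\}$.
\end{proof}

\section{Conclusions and Discussion}\label{sec:disc}

The LASSO interpretation of adversarial training extends to deep networks with arbitrary weights. Robustness at radius $\lambda$ reduces the $mp$ parameters of the first layer to an effective number $m(m+\log p)/\lambda^2$, and no smaller order is possible. For a fixed architecture, eqn.~(\ref{eq:obj}) with a suitable radius and no added penalty is consistent over $\mathcal P$ whenever $\log p=o(n)$. With noisy responses, the noise-scaled penalty of \citep{zuo} limits the estimator to a cube-root rate, and a label-independent perturbation restores the square-root rate.

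Our results concern the exact maximal perturbation, which FGSM computes in the linear case. They do not hold for a single gradient step in a nonlinear network. If the inputs are linearly independent, choose $w$ with $w^Tx_i=y_i\in\{\pm1\}$. The network $2\,\sat(w^Tx+\frac12)-1$ fits arbitrary labels and has zero gradient at every training point, so the step does not move them.

We make no claim that either objective can be minimized efficiently. The lower bounds are worst-case over designs and use depth at least logarithmic in the width. It remains open whether the term $m^2/\lambda^2$ can be reduced for networks with one hidden layer.

\end{document}
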